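# Multiobjective BFGS methods without line search: a convergence threshold of order $1/\sqrt m$

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS and Huang BFGS (H-BFGS) methods for multiobjective optimization keep one Hessian approximation for each of the $m$ objectives. This paper determines, up to an absolute constant, how far from quadratic the objectives may be if these methods are to converge without any line search. Suppose that the Hessian of the $j$th objective lies everywhere between $(1-\varepsilon)A_j$ and $(1+\varepsilon)A_j$, where $A_j$ is an arbitrary positive definite matrix. If $\varepsilon\le 1/(10\sqrt m)$, both methods converge to an efficient solution from every initial point and all positive definite initial matrices. Conversely, there is an absolute constant $c$ such that, for every large $m$, some smooth problem with $\varepsilon\le c/\sqrt m$ makes both methods diverge from the identity matrices, with every objective tending to infinity. This problem has at most $m^2+m+1$ variables and ill-conditioned matrices $A_j$. In contrast, Newton's method without line search converges whenever $\varepsilon<1/3$, for any number of objectives.

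**Keywords** Quasi-Newton methods · Multiobjective optimization · Unit step length · Global convergence · Counterexample

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

In a multiobjective optimization problem, several functions are minimized at once, and one looks for points at which no objective can be improved without worsening another. Descent methods find such points without fixing scalarization parameters in advance. They include the steepest descent method (Fliege and Svaiter 2000), Newton's method (Fliege et al. 2009), and quasi-Newton methods (Qu et al. 2011; Povalej 2014). The last two minimize, at each iteration, the maximum of $m$ quadratic models, one for each objective.

Morovati et al. (2018) observed that a line search is expensive in this setting, because one step length has to satisfy $m$ inequalities. They therefore studied the BFGS, self-scaling BFGS and H-BFGS methods with unit steps. Their convergence theorem (Theorem 7 of that paper) requires the Hessians to vary little compared with their smallest eigenvalues, and this requirement does not involve $m$. However, the theorem also assumes that the generated matrices stay close to the Hessians, which cannot be checked before the run.

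This raises the following question. If nothing is assumed about the generated matrices, how much may the Hessians vary, and does the answer depend on the number of objectives? Each matrix is updated from its own objective only, so one may expect that it does not. We show that, for BFGS and H-BFGS, the admissible relative variation has the exact order $1/\sqrt m$.

The reason can be described briefly. If the relative variation is $\varepsilon$, one update adds an error of order at most $\varepsilon^2$ to a matrix, in the sense of a potential function. An objective can store these errors while other objectives determine the steps, and release them when its own turn comes. With $m$ objectives taking turns, an error of order $m\varepsilon^2$ is available at every iteration. We prove that no more is available, and that a problem can be built which uses this amount forever.

Earlier results avoid the question in different ways. Prudente and Souza (2022, 2024) proved global and superlinear convergence of multiobjective BFGS methods with Wolfe line searches. Peng and Ren (2021) proved convergence results for the three updates with unit steps, but they add to the subproblem a quadratic term so large that every step decreases every objective. For one objective, local convergence with unit steps is classical (Broyden et al. 1973), and explicit local rates were given by Rodomanov and Nesterov (2021) and Jin and Mokhtari (2023). To our knowledge, no dependence of the admissible nonlinearity on $m$ has been established before.

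Our convergence proof uses the potential function of Byrd and Nocedal (1989), applied to each objective as by Prudente and Souza, and averages it over the iterations as Rodomanov and Nesterov do. The larger part of the work is the divergent example. Prescribing a BFGS run and then interpolating a function is the approach of Dai (2002) and Mascarenhas (2004), whose examples are nonconvex and use line searches. Here the objectives have to be nearly quadratic, and all $m$ matrices have to follow the same steps.

The paper is organized as follows. Section 2 contains notation and preliminaries. Section 3 describes the methods and states the main theorem. Section 4 proves convergence below the threshold, and Section 5 proves divergence above it. Section 6 discusses the results and their limits.

## 2 Preliminaries

We consider the problem $\min_{x\in\mathbb R^n}F(x)$, where $F=(F_1,\dots,F_m)$ is twice continuously differentiable. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. The notation $B\preceq C$ means that $C-B$ is positive semidefinite, and $\|x\|_A=(x^TAx)^{1/2}$ for $A\succ0$. For $\lambda$ in the unit simplex of $\mathbb R^m$, a subscript $\lambda$ denotes a convex combination, as in $A_\lambda=\sum_j\lambda_jA_j$.

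**Definition 1** A point $x$ is *efficient* if there is no $x'$ with $F(x')\le F(x)$ and $F(x')\neq F(x)$. It is *critical* if there is no $d$ with $\nabla F_j(x)^Td<0$ for all $j$.

If all Hessians are positive definite on $\mathbb R^n$, every critical point is efficient (Fliege et al. 2009).

**Definition 2** Let $\varepsilon\in[0,1)$. The function $F$ has *variation at most $\varepsilon$* on a convex set $U$ if there are $A_1,\dots,A_m\succ0$ such that
$$(1-\varepsilon)A_j\preceq\nabla^2F_j(x)\preceq(1+\varepsilon)A_j\qquad(x\in U,\ 1\le j\le m).\tag{1}$$

The variation is unchanged by affine changes of variables and by positive scaling of the individual objectives. If $\nabla^2F_j\succeq aI$ and $\|\nabla^2F_j(x)-\nabla^2F_j(x')\|\le\varepsilon a$ on $U$, then (1) holds with $A_j$ equal to the Hessian at any point of $U$.

**Lemma 1** (Fliege et al. 2009) *Let $g_j\in\mathbb R^n$ and $H_j\succ0$ for $1\le j\le m$. Then*
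$$\min_d\max_j\left(g_j^Td+\tfrac12d^TH_jd\right)=-\min_\lambda\tfrac12\|g_\lambda\|^2_{H_\lambda^{-1}},$$
*where $\lambda$ ranges over the unit simplex. The minimizer $d$ is unique. For some $\lambda$, it satisfies $g_\lambda+H_\lambda d=0$ and the optimal value equals $-\frac12d^TH_\lambda d$.*

The following lemma is the usual interpolation by cutoff functions.

**Lemma 2** *There is an absolute constant $K$ with the following property. Let $A\succ0$, and let the balls $\{x:\|x-x_k\|_A<\rho_k\}$ be pairwise disjoint and locally finite. Given numbers $\Phi_k$ and vectors $G_k$, put $c_k=\Phi_k-\frac12\|x_k\|_A^2$ and $\xi_k=G_k-Ax_k$, and suppose that*
$$\frac{|c_k|}{\rho_k^2}+\frac{\|\xi_k\|_{A^{-1}}}{\rho_k}\le\gamma\quad\text{for all }k.\tag{2}$$
*Then there is $f\in C^\infty(\mathbb R^n)$ with $f(x_k)=\Phi_k$, $\nabla f(x_k)=G_k$ and $(1-K\gamma)A\preceq\nabla^2f\preceq(1+K\gamma)A$.*

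*Proof* After a linear change of variables, $A=I$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$, and put
$$f(x)=\tfrac12\|x\|^2+\sum_k\chi\!\left(\|x-x_k\|^2/\rho_k^2\right)\left(c_k+\xi_k^T(x-x_k)\right).$$
At each point at most one term of the sum is nonzero. The gradient and the Hessian of $\chi(\|x\|^2)$ are bounded independently of $n$, so the product rule gives the assertion. □

## 3 Quasi-Newton methods without line search

For $B\succ0$ and $s^Ty>0$, the BFGS update is
$$\mathcal B(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.$$
The matrix $B_+=\mathcal B(B,s,y)$ is positive definite and satisfies (Nocedal and Wright 2006)
$$B_+s=y,\qquad \det B_+=\frac{s^Ty}{s^TBs}\det B,\qquad \frac{yy^T}{s^Ty}\preceq B_+\preceq B+\frac{yy^T}{s^Ty}.\tag{3}$$
It does not change if $s$ and $y$ are multiplied by the same positive number.

For a step $s$ from $x$ and an objective $f$, let $y=\nabla f(x+s)-\nabla f(x)$. The BFGS method uses $\hat y=y$. The H-BFGS method (Zhang and Xu 2001) uses
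$$\hat y=\Big(1+\frac{\theta}{s^Ty}\Big)y,\qquad\theta=6\big(f(x)-f(x+s)\big)+3\big(\nabla f(x)+\nabla f(x+s)\big)^Ts,\tag{4}$$
where $\theta$ is replaced by $\max\{\theta,(\vartheta-1)s^Ty\}$ for a fixed safeguard parameter $\vartheta\in(0,1)$.

The following is Algorithm 2 of Morovati et al. (2018), with stopping tolerance zero. Their initial matrices are $B_0^j=I$.

**Algorithm 1** (Quasi-Newton method without line search)

1. Choose $x_0$ and $B_0^1,\dots,B_0^m\succ0$. Set $k=0$.
2. Let $q_k^j(d)=\nabla F_j(x_k)^Td+\frac12d^TB_k^jd$. Compute the minimizer $s_k$ and the minimum value $\alpha_k$ of $\max_jq_k^j$. If $s_k=0$, stop.
3. Set $x_{k+1}=x_k+s_k$ and $B^j_{k+1}=\mathcal B(B_k^j,s_k,\hat y_k^j)$ for all $j$. Increase $k$ and go to Step 2.

The algorithm stops only at a critical point. Let $\varepsilon^*(m)$ be the supremum of those $\varepsilon\in[0,1)$ for which Algorithm 1, with $B_0^j=I$, stops or converges for every $n$, every $x_0$ and every $F$ with $m$ components and variation at most $\varepsilon$ on $\mathbb R^n$.

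**Theorem 1** *There is an absolute constant $c$ such that, for both BFGS and H-BFGS and for all $m\ge1$,*
$$\frac1{10\sqrt m}\le\varepsilon^*(m)\le\frac c{\sqrt m}.$$

The two inequalities follow from Corollary 1 and Theorem 3 below. For the second one, we need a formula for the gradient difference that produces a prescribed next step.

**Lemma 3** *Let $B\succ0$, and let $G,s,s'$ be vectors with $s\ne0$. Put*
$$Q=-G-\Big(B-\frac{Bss^TB}{s^TBs}\Big)s',\qquad Y=\frac{Q^Ts}{Q^T(s+s')}\,Q.\tag{5}$$
*If $Q^Ts>0$ and $Q^T(s+s')>0$, then $s^TY>0$ and $\mathcal B(B,s,Y)s'=-(G+Y)$.*

*Proof* The vector $Y$ is a positive multiple of $Q$, and $Y(1+Y^Ts'/Y^Ts)=Q$. Hence $\mathcal B(B,s,Y)s'=(-G-Q)+(Q-Y)$. □

## 4 Convergence analysis

In this section, (1) holds on a convex set $U$ with $\varepsilon\le1/10$, and $a>0$ satisfies $A_j\succeq aI$ for all $j$. We may assume that the algorithm does not stop. Criticality is measured by
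$$u(x)=-\min_d\max_j\left(\nabla F_j(x)^Td+\tfrac12d^TA_jd\right).$$
By Lemma 1, $u$ is continuous and nonnegative, and it vanishes exactly at the critical points.

Let $\omega(t)=t-1-\ln t$. From $\omega(t)=\int_1^t(\tau-1)\tau^{-1}d\tau$ we get
$$\frac{(t-1)^2}{2\max\{1,t\}}\le\omega(t)\le\frac{(t-1)^2}{2\min\{1,t\}}.\tag{6}$$
Let $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$ and $\Psi_0=\sum_j\psi(A_j^{-1/2}B_0^jA_j^{-1/2})$.

When one objective $j$ and one iteration $k$ are considered, we use the *normalized quantities*
$$B=A_j^{-1/2}B_k^jA_j^{-1/2},\qquad s=\frac{A_j^{1/2}s_k}{\|s_k\|_{A_j}},\qquad y=\frac{A_j^{-1/2}y_k^j}{\|s_k\|_{A_j}},$$
and we normalize $\hat y$ in the same way as $y$. Thus $\|s\|=1$. Define
$$\mu_k^j=\mu=s^TBs,\qquad D_k^j=\frac{\|Bs\|^2}{\mu}-1-\ln\mu=\omega(\mu)+\frac{\|Bs-\mu s\|^2}{\mu}\ge0,$$
and put $\Delta_k=\sum_jD_k^j$ and $M_k=\max\{1,1/\mu_k^1,\dots,1/\mu_k^m\}$.

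**Lemma 4** *If $x_0,\dots,x_k\in U$, then $\sum_{i=0}^k\Delta_i\le\Psi_0+3m\varepsilon^2k$.*

*Proof* Consider an iteration $i<k$ and an objective $j$. By (1), $\|y-s\|\le\varepsilon$. The sine of the angle between $s$ and $y$ is therefore at most $\varepsilon$. With $p=s^Ty$, this gives $|p-1|\le\varepsilon$ and $\|y\|^2/p^2\le1/(1-\varepsilon^2)$.

Write $\hat y=(\hat p/p)y$, where $\hat p=s^T\hat y$. For BFGS, $\hat p=p$. For H-BFGS without the safeguard, integration by parts gives
$$\hat p=\int_0^1(6t-2)\,\frac{s_i^T\nabla^2F_j(x_i+ts_i)s_i}{s_i^TA_js_i}\,dt.$$
The weight $6t-2$ has integral $1$, and its absolute value has integral $5/3$. The safeguard can only move $\hat p$ towards $p$. In all cases, $|\hat p-1|\le5\varepsilon/3\le1/6$.

Taking the trace and the determinant of the update, and using (6), we obtain
$$\psi(\mathcal B(B,s,\hat y))-\psi(B)+D_i^j=\hat p\,\frac{\|y\|^2}{p^2}-1-\ln\hat p\le\omega(\hat p)+\frac{\hat p\,\varepsilon^2}{1-\varepsilon^2}\le3\varepsilon^2 .$$
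At iteration $k$, the same identity with $s$ in place of $y$ and $\hat y$ shows that $D_k^j\le\psi(B)$. Summing over the iterations and the objectives completes the proof. □

**Lemma 5** *We have*
$$a\|s_k\|^2\le2M_k^2u(x_k),\qquad\ln M_k\le\Delta_k+\min\{1,\sqrt{2\Delta_k}\}.\tag{7}$$
*If $x_k,x_{k+1}\in U$, then also*
$$u(x_{k+1})\le2M_k^2(\varepsilon^2+2\Delta_k)\,u(x_k).\tag{8}$$

*Proof* Let $\lambda$ be the multiplier of the subproblem at $x_k$ given by Lemma 1, and let $t=1/M_k$. Since $t\,s_k^TA_js_k\le s_k^TB_k^js_k$, we have
$$\nabla F_j(x_k)^T(ts_k)+\tfrac12\|ts_k\|_{A_j}^2\le t\,q_k^j(s_k)\le t\alpha_k\quad\text{for all }j.$$
Consequently
$$\tfrac12\sum_j\lambda_js_k^TB_k^js_k=|\alpha_k|\le M_ku(x_k).\tag{9}$$
The first inequality in (7) follows, because $a\|s_k\|^2\le M_ks_k^TB_k^js_k$ for all $j$. For the second one, note that if $\mu<1$, then $-\ln\mu=\omega(\mu)+1-\mu$, and $1-\mu\le\min\{1,\sqrt{2\omega(\mu)}\}$ by (6).

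Put $r_j=y_k^j-B_k^js_k$. By Lemma 1, $\sum_j\lambda_j\nabla F_j(x_{k+1})=r_\lambda$, and hence
$$u(x_{k+1})\le\tfrac12\|r_\lambda\|_{A_\lambda^{-1}}^2=\max_d\sum_j\lambda_j\left(r_j^Td-\tfrac12d^TA_jd\right)\le\tfrac12\sum_j\lambda_j\|r_j\|^2_{A_j^{-1}}.$$
Together with (9), this yields
$$u(x_{k+1})\le M_k\,u(x_k)\max_j\frac{\|y-Bs\|^2}{\mu},\tag{10}$$
where the normalized quantities of objective $j$ are used. By (6),
$$\frac{\|Bs-s\|^2}{\mu}=\frac{(\mu-1)^2}{\mu}+\frac{\|Bs-\mu s\|^2}{\mu}\le2M_kD_k^j .$$
Since $\|y-s\|\le\varepsilon$, we get $\|y-Bs\|^2/\mu\le2M_k(\varepsilon^2+2D_k^j)$, which proves (8). □

For $k\ge1$, let $\tau_k=3m\varepsilon^2+\Psi_0/k$, and define
$$b_0=\exp(1+\Psi_0),\qquad b_k=\left[2(\varepsilon^2+2\tau_k)\right]^{k/2}\exp\left(1+k\tau_k+k\sqrt{2\tau_k}\right).$$

**Theorem 2** *Suppose that (1) holds on $U$ with $\varepsilon\le1/(10\sqrt m)$. Then $\sum_kb_k<\infty$, and*
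$$\|s_k\|\le b_k\sqrt{2u(x_0)/a}\quad\text{whenever }x_0,\dots,x_k\in U.\tag{11}$$
*In particular, all iterates lie in $U$ if $U$ contains the closed ball with center $x_0$ and radius $\sqrt{2u(x_0)/a}\sum_kb_k$. If all iterates lie in $U$, they converge to a critical point $x^*$, and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le5\varepsilon\sqrt m .$$

*Proof* By Lemma 5,
$$M_k^2u(x_k)\le u(x_0)\exp\Big(2+2\sum_{i\le k}\Delta_i+2\sum_{i<k}\sqrt{2\Delta_i}\Big)\prod_{i<k}2(\varepsilon^2+2\Delta_i).$$
For $k\ge1$, Lemma 4 gives $\sum_{i\le k}\Delta_i\le k\tau_k$. The Cauchy–Schwarz inequality and the inequality of arithmetic and geometric means then give $M_k^2u(x_k)\le b_k^2u(x_0)$. For $k=0$, this follows from $\Delta_0\le\Psi_0$. Now (7) implies (11).

Since $m\varepsilon^2\le0.01$,
$$\lim_{k\to\infty}b_k^{2/k}\le14m\varepsilon^2\exp\left(0.06+2\sqrt{0.06}\right)\le25m\varepsilon^2\le\tfrac14 .$$
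So $\sum_k b_k$ converges, and the statement about the ball follows from (11) by induction. If all iterates lie in $U$, then (11) shows that they converge at the stated rate. The limit is critical because $u(x_k)\le b_k^2u(x_0)\to0$. □

**Corollary 1** *If $F$ has variation at most $1/(10\sqrt m)$ on $\mathbb R^n$, then, for every $x_0$ and all $B_0^j\succ0$, Algorithm 1 stops at an efficient solution or converges R-superlinearly to one.*

*Proof* Theorem 2 with $U=\mathbb R^n$ gives convergence to a critical, hence efficient, point $x^*$. For every $\varepsilon'>0$, a tail of the sequence lies in a ball on which (1) holds with $\varepsilon'$ and $A_j=\nabla^2F_j(x^*)$. Applying Theorem 2 to this tail and letting $\varepsilon'\to0$ gives $\|x_k-x^*\|^{1/k}\to0$. □

*Remark 1* The first inequality in (7) and inequality (10) hold for any positive definite matrices $B_k^j$ and any $\varepsilon<1$. For Newton's method, $\mu\ge1-\varepsilon$ and $\|y-Bs\|\le2\varepsilon$, so that
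$$u(x_{k+1})\le\left(\frac{2\varepsilon}{1-\varepsilon}\right)^2u(x_k).$$
Hence Newton's method with unit steps converges globally if the variation on $\mathbb R^n$ is less than $1/3$. With the fixed matrices $B_k^j=A_j$, we get $u(x_{k+1})\le\varepsilon^2u(x_k)$. Neither bound involves $m$.

## 5 Divergence analysis

We now show that the factor $\sqrt m$ is necessary. First we construct a path for a single objective. Most of its steps are imposed from outside and lower that objective. A fraction $1/m$ of them are true quasi-Newton steps and raise it. We then run $m$ shifted copies of the path, so that every step is the true quasi-Newton step of one objective.

### 5.1 A path for one objective

Let $m\ge30$ be even, and put $T=m^2$ and $h=10T$. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. For an integer $l$, let $r(l)=\max\{0,\lfloor l/T\rfloor\}$. An index $l\ge0$ is called *leading* if its remainder modulo $T$ belongs to $\{T-2m,\,T-2m+2,\dots,T-2\}$.

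Given points $z_l$ and vectors $g_l$, which play the role of gradients, we write
$$\sigma_l=z_{l+1}-z_l,\qquad y_l=g_{l+1}-g_l,\qquad P_0=I,\qquad P_{l+1}=\mathcal B(P_l,\sigma_l,y_l).$$

**Lemma 6** *There are $\delta\in(0,\sqrt{5/m}\,]$, $\Lambda\in[3/2,2]$, $\nu>0$ and vectors $z_l\neq0$, $g_l$ $(l\ge-T)$, with $z_{l+T}=\Lambda z_l$ and $g_{l+T}=\Lambda g_l$ for $l\ge0$, that have the following properties.*

1. *$z_l=(h+1-l)e_0+h(e_1+\dots+e_m)$ for $l\le1$, and $\sigma_l=-he_l$ for $1\le l\le m$. Moreover, $g_l=z_l$ for $l\le m+1$.*
2. *$\sigma_l^Ty_l>0$ for all $l$, and $P_{m+1}=P_T=I$.*
3. *If $l<T$ is leading, then*
$$P_l\sigma_l=-g_l,\quad\sigma_l^TP_l\sigma_l=1,\quad\sigma_l^Ty_l\ge16,\quad y_{l-1}=\sigma_{l-1}\perp\sigma_l,\quad\|\sigma_{l-1}\|^2\ge9/2.$$
*For every other $l\in[0,T)$, we have $g_l^T\sigma_l+\frac12\sigma_l^TP_l\sigma_l\le-9/4$.*
4. *The numbers $f_l=\frac12g_l^Tz_l$ satisfy $f_{l+1}-f_l=\frac12(g_l+g_{l+1})^T\sigma_l$.*
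5. *We have $g_l=z_l$ except at certain indices, called peaks, where*
$$\|g_l-z_l\|=2\delta\Lambda^{r(l)},\qquad f_l-\tfrac12\|z_l\|^2=-\delta^2\Lambda^{2r(l)}.$$
*Let $\varrho_l=\Lambda^{r(l)}/4$ at peaks and $\varrho_l=\nu\Lambda^{r(l)}$ elsewhere. Then $\varrho_l\le\|z_l\|/2$, and the open balls with centers $z_l$ and radii $\varrho_l$ are pairwise disjoint.*

*Proof* Let $L$ be the largest even integer with $2L+4\le m$, and put $\delta^2=2/L$. Since $L\ge m/2-3$, we have $\delta^2\le5/m\le1/6$. The steps $0,\dots,T-1$ are divided into four stages. We set $g_l=z_l$ unless stated otherwise.

*Stage 1: the first $m+1$ steps.* These are given in Part 1. They end at $he_0$, leave $P_l=I$, and satisfy the inequality in Part 3.

*Stage 2: the next $T-3m-2$ steps.* A *straight step* is $-e_0$. A *zigzag* in direction $e_i$ alternates between the steps $-e_0+\delta e_i$ and $-e_0-\delta e_i$. Its points off the axis, $z=te_0+\delta e_i$, are the peaks, and at these points we set $g=te_0-\delta e_i$.

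For $i=1,\dots,m-1$, make $L$ zigzag steps in direction $e_i$ and then one straight step. Next make $mL$ zigzag steps in direction $e_m$ and one straight step. This takes $2mL+m-L\le T-3m-2$ steps. Fill the rest of the stage with straight steps.

Suppose that $P$ is diagonal with $Pe_0=e_0$ and $Pe_i=e_i$ when the zigzag in direction $e_i$ begins. Its updates act only in the plane of $e_0$ and $e_i$. Each zigzag step has $\sigma^Ty=1-\delta^2$ and $\sigma^TP\sigma\ge1+\delta^2$. The inequality is clear for the first step. For the others it follows from the lower bound in (3), because $\sigma$ equals the preceding $y$. So each zigzag step multiplies $\det P$ by at most
$$\frac{1-\delta^2}{1+\delta^2}\le\exp(-2\delta^2).$$
The straight step that follows has $\sigma^TP\sigma\ge1=\sigma^Ty$, again by (3). It does not increase the determinant, and it restores $Pe_0=e_0$, so $P$ is diagonal again. Since $\exp(-2\delta^2L)=\exp(-4)<1/32$, the stage ends with
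$$P=\operatorname{diag}(1,\beta_1,\dots,\beta_m),\qquad\beta_i\le1/32,\qquad\beta_m\le32^{-m}.$$

Throughout the stage, the $e_0$-coordinate lies in $[9T,10T]$, so $g^T\sigma\le-9T+1$. By (3), each step increases $\|P\|$ by at most $2$, so $\sigma^TP\sigma\le3T$. The inequality in Part 3 follows.

*Stage 3: the next $2m$ steps.* We make two steps for each $i=1,\dots,m$. Before them, the point is $te$, where $t\ge3$ and $e$ is a unit vector in $\operatorname{span}\{e_0,\dots,e_{i-1}\}$. The matrix $P$ is the identity on this span, and $Pe_i=\beta_ie_i$. By the intermediate value theorem, there is $\varphi\in(0,\pi/4]$ with
$$t^2\sin^2\varphi=\beta':=\frac{\beta_i}{\cos^2\varphi+\beta_i\sin^2\varphi}.$$
Note that $\beta'\le2\beta_i\le1/16$. Let $p=e\cos\varphi+e_i\sin\varphi$ and $p'=e\sin\varphi-e_i\cos\varphi$.

The first step is $\sigma=-(t\cos\varphi)p$, and it leads to $\sqrt{\beta'}p'$. It satisfies $\|\sigma\|^2\ge9/2$ and $g^T\sigma=-\|\sigma\|^2$. Since $P\preceq I$, we get $g^T\sigma+\frac12\sigma^TP\sigma\le-9/4$. By (3), the updated matrix equals $pp^T+\beta'p'p'^T$ in the plane of $e$ and $e_i$.

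The second step is $\sigma'=-p'/\sqrt{\beta'}$. Its index is leading, and it has all the properties listed in Part 3. After it, $P$ is the identity on $\operatorname{span}\{e_0,\dots,e_i\}$. The new point lies in this span and has norm $1/\sqrt{\beta'}-\sqrt{\beta'}\ge3$, so the construction can continue.

At the end of the stage, $P=I$ and $\|z_{T-1}\|^2\ge32^m/4$.

*Stage 4: the last step.* It goes to $z_T=\Lambda z_0$ and leaves $P=I$. Since $\|z_0\|^2\le121m^4(m+1)$ and $m\geq30$, for any $\Lambda\le2$ we have
$$g^T\sigma+\tfrac12\|\sigma\|^2=\tfrac12\left(\Lambda^2\|z_0\|^2-\|z_{T-1}\|^2\right)\le-9/4 .$$

This proves Parts 1–3. The identity in Part 4 is equivalent to $g_l^Tz_{l+1}=g_{l+1}^Tz_l$. It is trivial if neither index is a peak. It also holds otherwise, because the neighbours of a peak lie on the $e_0$-axis.

It remains to choose $\Lambda$ and $\nu$. The points $z_{-T},\dots,z_{T-1}$ are nonzero and do not depend on $\Lambda$. They form three groups: $l\le m$, $\ m<l<T-2m$, and $l\ge T-2m$. The points within each group are distinct. The second group lies in the cone
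$$\mathcal K=\{z:\operatorname{dist}(z,\mathbb Re_0)<\tfrac12e_0^Tz\},$$
and the other two lie outside it. Points of the first group have $e_m$-coordinate $h$ and norm in $[h,2\|z_0\|]$. Points of the third group have $e_m$-coordinate zero, except the last two, whose norms lie outside that interval. So all these points are distinct. Excluding countably many values of $\Lambda\in[3/2,2]$, we make all $z_l$, $l\ge-T$, distinct.

The ball of radius $\Lambda^r/2$ about a peak with $r(l)=r$ lies in $\mathcal K$ and in the shell $8T\Lambda^r<\|z\|<11T\Lambda^r$. It therefore contains no other point of the path, and the balls of Part 5 about different peaks are disjoint. Now take $\nu$ so small that $\varrho_l\le\|z_l\|/2$ for all $l$. The balls about $z_l$ and $z_{l'}$ are then disjoint when $|r(l)-r(l')|$ is large, by comparison of norms. Up to scaling, only finitely many pairs remain, so decreasing $\nu$ makes all the balls disjoint. □

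### 5.2 The multiobjective problem

**Theorem 3** *There are absolute constants $c$ and $m_0$ with the following property. For every $m\ge m_0$ there are $n\le m^2+m+1$, a function $F\in C^\infty(\mathbb R^n,\mathbb R^m)$ with variation at most $c/\sqrt m<1$ on $\mathbb R^n$, and a point $x_0$ such that Algorithm 1 with $B_0^j=I$ satisfies*
$$\|x_k\|\to\infty,\qquad\alpha_k\to-\infty,\qquad F_j(x_k)\to\infty\quad(1\le j\le m).$$
*The BFGS and H-BFGS methods generate the same sequence on this problem.*

*Proof* Repeating an objective does not change the iterates, so we may assume that $m\ge30$ is even. We construct a run with $B_0^j=\eta I$ for a small $\eta\in(0,1)$. Dividing all objectives by $\eta$ then gives the same iterates with $B_0^j=I$, and the same variation.

There are two parameters. A large number $\kappa\ge3$ is fixed first, and then $\eta$ is taken small. Constants in $O(\cdot)$ may depend on $m$ and, once it is fixed, on $\kappa$. They never depend on $\eta$ or $k$.

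*Step 1: the iterates.* Write $x=(z^1,\dots,z^m,v)$ with $z^j\in\mathbb R^{m+1}$ and $v\in\mathbb R$. Define the shifts
$$t_{2i+1}=2mi,\qquad t_{2i+2}=2mi+1\qquad(0\le i<m/2),$$
and let $k_0=t_{m-1}=T-2m$. Define $x_k$ by $z_k^j=z_{k-t_j}$ and $v_k=0$, with the following exception:
$$z_k^{m-1}=0,\qquad v_k=\kappa^{k_0-k}\qquad\text{for }k<k_0.$$
Put $s_k=x_{k+1}-x_k$.

For each $k\ge k_0$ there is exactly one $j$ such that $k-t_j$ is leading. Indeed, each pair of objectives $2i+1$, $2i+2$ covers $2m$ consecutive values of $k$, and the $m/2$ pairs cover one period. This $j$ is called the *leader* at $k$. For $k<k_0$, no index $k-t_j$ is leading, and we declare $m-1$ to be the leader.

*Step 2: the data of one objective.* Fix $j$. Write $x=(z,w)$, where $z=z^j$ and $w$ collects all other coordinates, and put
$$A=A_j=\operatorname{diag}(I,\eta I),\qquad l=k-t_j,\qquad r=r(l).$$
Call $k$ *early* if $j=m-1$ and $k<k_0$. Since all shifts lie in $[0,T)$, we have $\|x_k\|+\|s_k\|=O(\Lambda^r)$.

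We define gradients $G_k$, their differences $Y_k=G_{k+1}-G_k$, and matrices $B_0=\eta I$, $B_{k+1}=\mathcal B(B_k,s_k,Y_k)$, as follows.

- If $j$ is not the leader at $k$, then $G_k=(g_l,0)$.
- If $j$ is the leader at $k\ge1$, then $Y_{k-1}$ is given by (5) with $B=B_{k-1}$, $G=G_{k-1}$, $s=s_{k-1}$ and $s'=s_k$.
- If $j=m-1$, then $G_0=-\eta s_0$.

Steps 3–5 show that these definitions make sense and that $s_k^TY_k>0$. By Lemma 3,
$$B_ks_k=-G_k\quad\text{whenever }j\text{ is the leader at }k.\tag{12}$$
Function values are defined by
$$\Phi_{k+1}-\Phi_k=\tfrac12(G_k+G_{k+1})^Ts_k,\tag{13}$$
together with $\Phi_0=f_{-t_j}$ if $j\ne m-1$, and $\Phi_{k_0-1}=\frac12\|x_{k_0-1}\|_A^2$ if $j=m-1$. Let $c_k$ and $\xi_k$ be as in Lemma 2, and write $q_k=G_k^Ts_k+\frac12s_k^TB_ks_k$.

*Step 3: early indices.* Let $j=m-1$, and let $e_v$ be the unit vector of the coordinate $v$. For early $k$, the quantities $B_k/\eta$ and $G_k/\eta$ do not depend on $\eta$. As $\kappa\to\infty$,
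$$x_k/v_k\to e_v,\qquad s_k/v_k\to-e_v,\qquad s_{k+1}/v_k\to0 .$$
We claim that $B_k/\eta\to I$. This is true for $k=0$. If it is true for some $k\le k_0-2$, then $G_k/(\eta v_k)\to e_v$ by (12). In (5) we get $Q/(\eta v_k)\to-e_v$. So Lemma 3 applies for large $\kappa$, and $Y_k/(\eta v_k)\to-e_v$. Hence $B_{k+1}/\eta\to I$.

For early $k$ we have $Ax_k=\eta x_k$, and therefore $\xi_k=\eta\,o(v_k)$ as $\kappa\to\infty$. By (13),
$$c_{k+1}-c_k=\tfrac12(\xi_k+\xi_{k+1})^Ts_k .$$
Since $c_{k_0-1}=0$, we get $c_k=\eta\,o(v_k^2)$. Put $\rho_k=\sqrt\eta\,v_k/4$. Then we can fix $\kappa$, independently of $\eta$, so that the left side of (2) is at most $\delta$ for all early $k$. From now on, $B_k$, $G_k$, $\Phi_k$ and $q_k$ are $O(\eta)$ for early $k$.

At the step $k_0-1$, the block $z$ moves from $0$ to $z_0$, and $Y_{k_0-1}=(z_0,0)+O(\eta)$. Thus $s_{k_0-1}^TY_{k_0-1}>0$ for small $\eta$. By (3) and (13),
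$$B_{k_0}\preceq\operatorname{diag}(I,0)+O(\eta)I,\qquad\Phi_{k_0}=f_0+O(\eta).$$

*Step 4: the first pass through Stage 1.* Let $j$ be arbitrary, and let $C_k$ denote the $ww$-block of $B_k$. Consider the indices $k$ that are not early and have $l\le m$. For these, $Y_k=(\sigma_l,0)$, so $s_k^TY_k>0$ and $C_{k+1}\preceq C_k$. Hence there is a constant $c'$ such that
$$C_k\preceq c'\eta I\tag{14}$$
at $l=m+1$. By (3), for $l\le m$,
$$B_k\preceq\operatorname{diag}\Big(I+Te_0e_0^T+\sum_{1\le i<l}e_ie_i^T,\ 0\Big)+O(\eta)I .$$
This gives $q_k\le-h+T+O(\eta)$ for $l\le0$, and $q_k\le-h^2/2+O(\eta)$ for $1\le l\le m$. In both cases, $q_k\le-9/4+O(\eta)$.

*Step 5: induction over the periods.* Suppose that the data are defined up to $l=iT+m+1$, that the matrices are positive definite, and that (14) holds at this index. We show that the same is true $T$ steps later, provided $\eta$ is below a bound independent of $i$.

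In the $m+1$ preceding steps, $Y_k=(\sigma_l,0)$, and the vectors $\sigma_l$ form an orthogonal basis. So $Y_k^Ts_{k'}=0$ for any two different steps among them. By the update formula, a secant equation $Bs_k=Y_k$ is then preserved by the later updates of this group. Write these steps as $s_k=(\sigma_l,E\sigma_l)$, where the matrix $E$ satisfies $\|E\|=O(1)$. The resulting matrix $B$ satisfies $B(z,Ez)=(z,0)$ for all $z$. If $C$ is its $ww$-block, this means that
$$B=\begin{pmatrix}I+E^TCE&-E^TC\\-CE&C\end{pmatrix}=\operatorname{diag}(I,0)+O(\eta).\tag{15}$$
In particular, the errors in the other blocks do not accumulate from one period to the next.

Consider the next $T$ steps, and divide all steps and gradients by $\Lambda^i$. This does not change the matrices. The $z$-parts of the steps are now independent of $i$, and their $w$-parts lie in a fixed bounded set. The matrices and gradients are obtained from (15) by finitely many applications of the rational maps $\mathcal B$ and (5).

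Suppose for a moment that (15) is replaced by $\operatorname{diag}(I,0)$. Then, whatever the $w$-parts of the steps are, these maps produce the matrices $\operatorname{diag}(P_l,0)$ and the scaled gradients $(g_l,0)$, and all denominators are the positive numbers that occur in Lemma 6. For $\mathcal B$ this is immediate. For (5) at a leading index $l$, Part 3 of Lemma 6 gives $Q=Y=(y_{l-1},0)$ and $Q^Ts=Q^T(s+s')=\|\sigma_{l-1}\|^2$, before scaling.

The maps are therefore Lipschitz continuous near these data, uniformly in the $w$-parts. For small $\eta$, independently of $i$, Lemma 3 applies, $s_k^TY_k>0$, and
$$B_k=\operatorname{diag}(P_l,0)+O(\eta),\qquad G_k=(g_l,0)+O(\eta\Lambda^r).\tag{16}$$

It remains to recover (14) with the *same* constant $c'$. If $Y_k$ has zero $w$-part, then $C_{k+1}\preceq C_k$. The only other steps come in disjoint pairs $k-1,k$, where $j$ is the leader at $k$. For such a pair, let $\zeta$ be the $w$-part of $B_ks_k$. By (12), the $w$-parts of $Y_{k-1}$ and $Y_k$ are $-\zeta$ and $\zeta$. The update formula gives
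$$C_{k+1}\preceq C_{k-1}+\Big(\frac1{s_{k-1}^TY_{k-1}}+\frac1{s_k^TY_k}-\frac1{s_k^TB_ks_k}\Big)\zeta\zeta^T .$$
By (16) and Part 3 of Lemma 6, the coefficient is at most $\Lambda^{-2r}\left(\frac29+\frac1{16}-1+O(\eta)\right)$, which is negative. So $C_{k+1}\preceq C_{k-1}$. This proves (14) at $l=(i+1)T+m+1$ and completes the induction.

*Step 6: the steps solve the subproblems.* By Steps 4 and 5, an objective $j$ that is not the leader at $k$ has
$$q_k\le\Lambda^{2r(k-t_j)}\left(-\tfrac94+O(\eta)\right).$$
For $k<k_0$, the leader has $q_k=O(\eta)$. For $k\ge k_0$, the leader $j'$ has
$$q_k=-\tfrac12\Lambda^{2r(k-t_{j'})}(1+O(\eta)).\tag{17}$$
Since $r(k-t_{j'})\le r(k-t_j)+1$ and $\Lambda\le2$, the value (17) is at least $\Lambda^{2r(k-t_j)}(-2-O(\eta))$.

So, for small $\eta$, the model of the leader is the largest of the $m$ models at $s_k$. By (12), $s_k$ minimizes this model. Hence $s_k$ minimizes the maximum of the models, and the minimum value is the leader's $q_k$.

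*Step 7: interpolation.* Fix $j$ again, and let $k$ be an index that is not early. By (13), (16) and Part 4 of Lemma 6, the difference $\Phi_k-f_l$ changes by $O(\eta\Lambda^{2r})$ in each step. Summing a geometric series gives $\Phi_k=f_l+O(\eta\Lambda^{2r})$. Consequently
$$c_k=f_l-\tfrac12\|z_l\|^2+O(\eta\Lambda^{2r}),\qquad\|\xi_k\|_{A^{-1}}\le\|g_l-z_l\|+O(\sqrt\eta\,\Lambda^r).$$
Put $\rho_k=\varrho_l$. By Part 5 of Lemma 6, the left side of (2) is at most $16\delta^2+8\delta+O(\sqrt\eta)$, which is at most $17\delta$ for small $\eta$.

The $A$-balls about these points project into the disjoint balls of Lemma 6. So they are disjoint, locally finite and bounded away from the subspace $z=0$. The $A$-balls about the early points are disjoint from each other, because their $v$-coordinates lie in $(3v_k/4,5v_k/4)$ and $\kappa\ge3$. They lie within distance $O(\sqrt\eta)$ of the subspace $z=0$, so they do not meet the other balls.

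Lemma 2 now gives $F_j\in C^\infty$ with $F_j(x_k)=\Phi_k$ and $\nabla F_j(x_k)=G_k$, satisfying (1) with
$$\varepsilon=17K\delta\le17K\sqrt{5/m}.$$
This number is less than $1$ for large $m$. By (13), the quantity $\theta$ in (4) vanishes at every step and for every objective, so the two updates coincide. By Step 6 and induction, Algorithm 1 generates the sequence $x_k$.

Finally, $\|x_k\|\to\infty$ by construction, $\alpha_k\to-\infty$ by (17), and $F_j(x_k)\to\infty$ by strong convexity. □

Theorem 3 gives the upper bound in Theorem 1 for $m\ge m_0$. For smaller $m$, the bound follows from $\varepsilon^*(m)\le1$ after enlarging $c$.

## 6 Discussion and conclusion

For the multiobjective BFGS and H-BFGS methods, the relative variation of the Hessians that can be tolerated without a line search has order $1/\sqrt m$. Below the threshold, convergence requires no assumption on the generated matrices, the dimension or the conditioning. Above it, the iterates and all objective values may tend to infinity. The function values used by H-BFGS do not improve this order.

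The failure comes from updating a separate matrix for every objective along steps chosen by other objectives. For large $m$, the problem of Theorem 3 is easy for closely related methods. By Remark 1, it is solved from every initial point by Newton's method and by the method with the fixed matrices $A_j$. Every weighted sum of its objectives also has variation at most $c/\sqrt m$. So, by Corollary 1 for one objective, each weighted sum is minimized by the ordinary BFGS method with unit steps.

The results have three limitations. First, the constants in Theorem 1 are not matched. Second, the example is a worst case in which the dimension grows with $m$ and the matrices $A_j$ are ill-conditioned. Corollary 1 covers the smaller classes in which the dimension is fixed or all Hessians are close to the identity, but we do not know whether its bound is sharp there. Third, the self-scaling BFGS method is not covered, since its scaling factor destroys both the potential estimate of Lemma 4 and the identity (15).

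## References

Broyden CG, Dennis JE, Moré JJ (1973) On the local and superlinear convergence of quasi-Newton methods. J Inst Math Appl 12:223–245

Byrd RH, Nocedal J (1989) A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J Numer Anal 26:727–739

Dai YH (2002) Convergence properties of the BFGS algorithm. SIAM J Optim 13:693–701

Fliege J, Svaiter BF (2000) Steepest descent methods for multicriteria optimization. Math Methods Oper Res 51:479–494

Fliege J, Drummond LMG, Svaiter BF (2009) Newton's method for multiobjective optimization. SIAM J Optim 20:602–626

Jin Q, Mokhtari A (2023) Non-asymptotic superlinear convergence of standard quasi-Newton methods. Math Program 200:425–473

Mascarenhas WF (2004) The BFGS method with exact line searches fails for non-convex objective functions. Math Program 99:49–61

Morovati V, Basirzadeh H, Pourkarimi L (2018) Quasi-Newton methods for multiobjective optimization problems. 4OR 16:261–294

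Nocedal J, Wright S (2006) Numerical optimization. Springer, New York

Peng JW, Ren J (2021) Proximal quasi-Newton methods for multiobjective optimization problems. arXiv:2108.00125

Povalej Z (2014) Quasi-Newton's method for multiobjective optimization. J Comput Appl Math 255:765–777

Prudente LF, Souza DR (2022) A quasi-Newton method with Wolfe line searches for multiobjective optimization. J Optim Theory Appl 194:1107–1140

Prudente LF, Souza DR (2024) Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429

Qu S, Goh M, Chan FTS (2011) Quasi-Newton methods for solving multiobjective optimization. Oper Res Lett 39:397–399

Rodomanov A, Nesterov Y (2021) New results on superlinear convergence of classical quasi-Newton methods. J Optim Theory Appl 188:744–769

Zhang J, Xu C (2001) Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations. J Comput Appl Math 137:269–278
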